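# Exact worst-case and sharp mean errors of the policy function in the Bellman contraction method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the policy function obtained after $n$ steps of the Bellman method in stochastic dynamic programming problems with a bounded, strongly concave return function and discount factor $\beta$. Maldonado and Svaiter bounded its uniform error by a multiple of $\beta^{n/2}/\sqrt{1-\beta}$. For $n\ge2$, we find the exact worst-case uniform error, given the initial oscillation and any concave modulus of continuity of the errors in the value function. A constant modulus gives their bound. For a fixed Lipschitz or Hölder modulus, the number of iterations needed for a given precision stays bounded as $\beta\to1$. We also improve the rate $\beta^{n/2}$ for mean errors. With no additional hypothesis, the root mean square error under any stationary distribution is $o(\beta^{n/2})$. In strongly supermodular problems on a cube, with a concave supermodular initial guess, the Lebesgue mean error is $O(\beta^n)$, and this exponent is optimal. Kinks and binding constraints are allowed throughout.

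Keywords: Stochastic dynamic programming, policy function, worst-case error, supermodularity

JEL Classification Numbers: C61, C63

## 1 Introduction

The Bellman method approximates the value function $v$ of a dynamic programming problem by iterates $v_n$, and the optimal policy $g$ by the associated maximizers $g_n$. Let the return function $F$ be bounded and strongly concave with modulus $\eta$, and let $v_0=0$. Maldonado and Svaiter [9] proved that

$$\|g-g_n\|_\infty\le\left[\frac{2\|F\|_\infty}{\eta(1-\beta)}\right]^{1/2}\beta^{n/2}.\tag{1}$$

Their proof compares the two policies in a single maximization. The preceding iterations contribute only the contraction factor $\beta^n$.

We will show that strong concavity yields a gain at every iteration, and we will compute the worst-case gain exactly. Suppose that the oscillation of $v-v_0$ in the endogenous state is at most $b_0$, and that the functions $v-v_k$, $k\ge1$, have a concave modulus of continuity $\omega$. Then

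$$\|g-g_n\|_\infty\le\left(\frac{\beta b_{n-1}}{\eta}\right)^{1/2},\qquad b_k=\sup_{r>0}\big\{\min(\beta b_{k-1},\omega(r))-\eta r^2\big\},$$

and for $n\ge2$ no smaller bound follows from these data. A constant $\omega$ is always available and gives (1). For $\omega(r)=Lr$ and $n\ge2$ we obtain

$$\|g-g_n\|_\infty\le\frac L\eta\left(\frac{1-\beta}{1-\beta^{n-1}}\right)^{1/2}\beta^{(n-1)/2}\le\frac{L}{\eta\sqrt{n-1}}.\tag{2}$$

The factor $1-\beta$ has moved from the denominator to the numerator. We give conditions on the primitive data under which $L$ can be chosen independently of $\beta$.

The exponent $n/2$ cannot be raised in the worst-case uniform error, but mean errors behave better. Under the hypotheses of [9] alone, the mean square errors under a stationary distribution, divided by $\beta^n$, form a convergent series. In strongly supermodular problems on a cube, which include one-sector growth models, the Lebesgue mean error is $O(\beta^n)$. This doubles the exponent in (1).

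The closest earlier results are those of [9], its sequel [10] and Li [8]. They bound the policy error by the square root of an error in values, without interiority. Huh [7] obtains a square-root estimate with a sharp exponent for constrained portfolio problems. To our knowledge, the dependence of (1) on $n$ and $\beta$ had not been improved in this nonsmooth framework.

Faster convergence is known under other assumptions. Bray [1] uses ergodicity of the controlled Markov chain. Shin, Na and Anitescu [13] treat stabilizable and detectable linear-quadratic problems. Granzotto *et al.* [5] obtain bounds on values that remain finite at $\beta=1$, for deterministic stabilizable and detectable systems. Santos [12] bounds the policy error by Euler equation residuals in smooth problems with interior solutions. We use none of these assumptions.

Our proofs borrow several ideas. The quantity that we propagate through the iterations is a finite-difference form of the value loss of turnpike theory (Cass and Shell [2], McKenzie [11]). The lattice comparisons follow Topkis [15] and Hopenhayn and Prescott [6]. Monotone bracketing of decisions is used in work on forecast horizons (Garcia and Smith [4]). The passage from order preservation to an integral estimate is in the spirit of Crandall and Tartar [3].

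Section 2 sets out the model. Section 3 contains the main theorem and the estimates in the mean. Section 4 deals with inexact computations, and Section 5 concludes. All proofs are in the appendix.

## 2 The framework

We work in the setting of [9]. The endogenous state lies in a convex Borel set $X\subset\mathbb R^l$. The shock lies in a compact subset $Z$ of a Euclidean space and follows a transition function $Q$ with the Feller property. At $(x,z)$ the agent chooses the next state $y\in\Gamma(x,z)\subset X$ and receives $F(x,y,z)$. Given $\beta\in(0,1)$, the value function is

$$v(x_0,z_0)=\max\ \mathbb E\sum_{t=0}^\infty\beta^tF(x_t,x_{t+1},z_t),$$

where the maximum is over contingent plans with $x_{t+1}\in\Gamma(x_t,z_t)$. Write $\Omega_z=\{(x,y):y\in\Gamma(x,z)\}$.

**Hypothesis 1.** $\Gamma$ is continuous, with nonempty compact values, and each $\Omega_z$ is convex.

**Hypothesis 2.** $F$ is bounded and continuous, and for some $\eta>0$ the function $F(x,y,z)+(\eta/2)|x|^2$ is concave on each $\Omega_z$.

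Let $C(X\times Z)$ be the space of bounded continuous functions, with the supremum norm $\|\cdot\|$. For $f$ in this space put

$$Pf(y,z)=\int_Zf(y,z')\,Q(z,dz'),\qquad [f]=\sup_{x,x',z}|f(x,z)-f(x',z)|.$$

Thus $[f]\le2\|f\|$. A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. It need not tend to zero at the origin, and $\omega(r)/r$ is nonincreasing. We say that $f$ *has modulus* $\omega$ if

$$|f(x,z)-f(x',z)|\le\omega(|x-x'|)\quad\text{for all }x\ne x'\text{ and all }z.$$

We call $f$ *$\nu$-concave* if $f(x,z)+(\nu/2)|x|^2$ is concave in $x$.

## 3 The main result

The Bellman operator is

$$Tf(x,z)=\max_{y\in\Gamma(x,z)}\{F(x,y,z)+\beta Pf(y,z)\}.$$

A feasible $y$ that comes within $\tau\ge0$ of this maximum is a *$\tau$-maximizer for $f$ at $(x,z)$*, or a *maximizer* if $\tau=0$.

Under Hypotheses 1 and 2, $T$ is a $\beta$-contraction of $C(X\times Z)$ with fixed point $v$ [14, Chapter 9]. It maps functions concave in $x$ to $\eta$-concave functions, and $v$ is $\eta$-concave [9, Lemma 3.1].

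Fix $v_0\in C(X\times Z)$, concave in $x$, and let $v_n=T^nv_0$. The maximizers $g(x,z)$ for $v$ and $g_n(x,z)$ for $v_n$, $n\ge1$, are unique. They are continuous by the maximum theorem. Put

$$M=\frac{\|F\|}{1-\beta}+\|v_0\|,$$

so that $\|v\|+\|v_0\|\le M$.

**The main theorem.** *Let $b_0>0$, let $\omega$ be a modulus, and define*

$$b_k=\sup_{r>0}\big\{\min(\beta b_{k-1},\omega(r))-\eta r^2\big\},\qquad k\ge1.\tag{3}$$

*(i) Assume Hypotheses 1 and 2. If $[v-v_0]\le b_0$ and $v-v_k$ has modulus $\omega$ for every $k\ge1$, then*

$$\|g-g_n\|\le\left(\frac{\beta b_{n-1}}\eta\right)^{1/2},\qquad n\ge1.\tag{4}$$

*(ii) For all $\beta,\eta,b_0,\omega$ and each $n\ge2$, the right side of (4) equals the supremum of $\|g-g_n\|$ over the problems and initial guesses in (i). This remains true if one requires that $l=1$, $v_0=0$, $Z$ be finite and $\Gamma$ be independent of $x$.*

Part (i) applies to every problem covered by the main theorem of [9]. By Lemma A.1, one can always take $b_0=2M$ and $\omega\equiv b_0$. Then $b_k=\beta^kb_0$, and (4) becomes their estimate

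$$\|g-g_n\|\le(2M/\eta)^{1/2}\beta^{n/2}.\tag{5}$$

Any modulus with $\omega(0+)=0$ gives $b_k<\beta b_{k-1}$ at every step. For powers, the gain has a closed form.

**Corollary 3.1.** *Assume Hypotheses 1 and 2, and let $v-v_k$ have modulus $Lr^\alpha$ for every $k\ge1$, where $0<\alpha\le1$. With $\gamma=2/\alpha-1$ and $n\ge2$,*

$$\|g-g_n\|\le\left(\frac L\eta\right)^{1/(2-\alpha)}\Big(\gamma\sum_{j=1}^{n-1}\beta^{-\gamma j}\Big)^{-1/(2\gamma)}.$$

*For $\alpha=1$ this is the first bound in (2). That bound is at most twice the exact worst-case error whenever $b_0\ge L^2/(2\beta\eta)$.*

The constant $L$ can be obtained from the primitive data.

**Hypothesis 3.** There are $\alpha\in(0,1]$, $K>0$ and $\lambda\ge0$, with $\beta\lambda^\alpha<1$, such that for all $x,x',z$ and $y\in\Gamma(x,z)$, some $y'\in\Gamma(x',z)$ satisfies

$$|y-y'|\le\lambda|x-x'|,\qquad F(x,y,z)-F(x',y',z)\le K|x-x'|^\alpha.$$

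**Proposition 3.2.** *Under Hypotheses 1, 2 and 3, with $v_0=0$, Corollary 3.1 holds with $L=2K/(1-\beta\lambda^\alpha)$. If $\lambda<1$, it holds with $L=2K/(1-\lambda^\alpha)$ for all $\beta\in(0,1)$.*

For example, consider irreversible investment with depreciation rate $\delta\in(0,1]$, so that $X=[0,\bar x]$ and $\Gamma(x,z)=[(1-\delta)x,\bar x]$. Let $F$ be Lipschitz, which allows kinked adjustment costs. The choice $y'=\max(y,(1-\delta)x')$ gives Hypothesis 3 with $\alpha=1$ and $\lambda=1-\delta$.

We turn to mean errors. A probability measure $\mu$ on $X\times Z$ is *stationary* if $\int Pf(g(x,z),z)\,d\mu=\int f\,d\mu$ for all $f\in C(X\times Z)$.

**Theorem 3.3.** *Under Hypotheses 1 and 2, every stationary $\mu$ satisfies*

$$\sum_{n=1}^\infty\beta^{-n}\int|g-g_n|^2\,d\mu\le\frac{4M}\eta.$$

*In particular, $\beta^{-n/2}|g-g_n|\to0$ in $L^2(\mu)$ and $\mu$-almost everywhere.*

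Estimate (5) gives only the bound $2M/\eta$ for each term of this series.

Complementarity between present and future states improves the exponent itself. Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Recall that $f$ is supermodular if $f(a\vee a')+f(a\wedge a')\ge f(a)+f(a')$.

**Hypothesis 4.** $X=[0,1]^l$, each $\Omega_z$ is closed under $\vee$ and $\wedge$, and for some $\sigma>0$ the function $F(x,y,z)-\sigma\,x\cdot y$ is supermodular on each $\Omega_z$.

**Theorem 3.4.** *(i) Assume Hypotheses 1, 2 and 4, and let $v_0$ be concave and supermodular in $x$. For all $z$ and $n\ge1$,*

$$\int_X|g(x,z)-g_n(x,z)|\,dx\le\frac{4l^2M}{\sigma}\,\beta^{n+1}.\tag{6}$$

*In particular, for each $z$ we have $|g(x,z)-g_n(x,z)|=o(n^2\beta^n)$ at almost every $x$, and for $1\le p<\infty$,*

$$\|g(\cdot,z)-g_n(\cdot,z)\|_{L^p(X)}\le\left(\frac{4l^2M}\sigma\right)^{\frac1p}\left(\frac{2M}\eta\right)^{\frac{p-1}{2p}}\beta^{\frac{p+1}{2p}n}.\tag{7}$$

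*(ii) The exponent in (7) is optimal for every $p$, in the following sense. Given $\beta,\eta,\sigma$, there is $c>0$ such that, for each $n\ge1$, some problem as in (i) with $l=1$, $v_0=0$ and $\|F\|\le1+\eta+\sigma$ has a shock $z$ at which the left side of (7) is at least $c\,\beta^{\frac{p+1}{2p}n}$ for all $p$.*

Hypotheses 1, 2 and 4 hold in the growth model with $\Gamma(x,z)=[0,f(x,z)]\subset[0,1]$ and $F=U(f(x,z)-y)$. It suffices that $U$ and $f$ be continuous, and that $U$ and $f(\cdot,z)$ be strongly concave with slopes bounded below by a positive constant, uniformly in $z$.

**Remark.** Theorem 3.2 of [9] assumes instead that $F+(\eta_2/2)|y|^2$ is concave. If $X$ is bounded, put $\eta=\eta_2/\beta$, add $(\eta/2)(\beta|y|^2-|x|^2)$ to $F$, and subtract $(\eta/2)|x|^2$ from $v_0$. Hypothesis 2 then holds, while $g$, $g_n$ and $v-v_n$ are unchanged. Hence (4) and Corollary 3.1 also cover that case.

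## 4 Robustness of the approximation method

If each iteration is computed with error $\varepsilon$, the bound of [9, Theorem 4.2] on the squared policy error contains a term proportional to $\varepsilon/(1-\beta)$. For Lipschitz iterates, this term can be replaced by one that does not involve $\beta$. The iterates need not be concave.

**Hypothesis 5.** The functions $\tilde v_k\in C(X\times Z)$, $k\ge0$, satisfy $\|\tilde v_{k+1}-T\tilde v_k\|\le\varepsilon$. These functions and $v$ have modulus $\Lambda r$.

**Theorem 4.1.** *Assume Hypotheses 1, 2 and 5. Let $n\ge1$, and let $\tilde g_n(x,z)$ be a $\tau$-maximizer for $\tilde v_n$ at each $(x,z)$. Then*

$$\|g-\tilde g_n\|^2\le\frac{32\Lambda^2}{\eta^2}\,\frac{(1-\beta)\beta^n}{1-\beta^n}+\frac8\eta\min\left\{\frac\varepsilon{1-\beta},\ \varepsilon+\Lambda\sqrt{\frac{2\varepsilon}\eta}\right\}+\frac{4\tau}{\beta\eta}.$$

**Remark.** The first term is at most $32\Lambda^2/(\eta^2n)$. For fixed $\Lambda$ and $\eta$, with $\tau=0$ and $\varepsilon\le1$, the policy error is therefore $O(n^{-1/2}+\varepsilon^{1/4})$ uniformly in $\beta$. We do not claim that this estimate is sharp.

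## 5 Conclusions

A scalar recursion gives the exact worst-case accuracy of the Bellman policy in terms of the initial oscillation and a modulus of continuity of the value errors. With modulus $Lr$, the uniform error is at most $\delta$ as soon as

$$n\ge1+\frac{\log\big(1+(1-\beta)L^2/(\eta\delta)^2\big)}{\log(1/\beta)}.$$

The right side never exceeds $1+L^2/(\eta\delta)^2$, whereas the number of iterations prescribed by (1) diverges as $\beta\to1$.

The rate $\beta^{n/2}$ is never attained in mean square under a stationary distribution, and under strong supermodularity the Lebesgue mean error is $O(\beta^n)$. Our lower bounds concern classes of problems, and the extremal examples depend on $n$. An individual model may converge faster.

## A Appendix

Hypotheses 1 and 2 are in force throughout. We begin with a standard fact.

**Lemma A.1.** *For $u,w\in C(X\times Z)$, $[Tu-Tw]\le\beta[u-w]$.*

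*Proof.* Let $y$ be a maximizer for $u$ at $(x,z)$ and $y'$ a maximizer for $w$ at $(x',z)$. Then $(Tu-Tw)(x,z)\le\beta P(u-w)(y,z)$ and $(Tu-Tw)(x',z)\ge\beta P(u-w)(y',z)$. Subtract the second inequality from the first. ∎

For $\theta\in(0,1)$ and $x,x'\in X$, put $x_\theta=x+\theta(x'-x)$ and $x'_\theta=x'+\theta(x-x')$. Define

$$D_\theta(u,w;x,x',z)=\frac{u(x,z)-u(x_\theta,z)+w(x',z)-w(x'_\theta,z)}\theta.$$

Let $D_\theta(u,w)$ be the supremum over $x,x',z$. It is finite, and it is nonnegative because the expression vanishes at $x=x'$.

**Lemma A.2.** *Let $u,w\in C(X\times Z)$. If $y$ is a maximizer for $u$ at $(x,z)$ and $y'$ is a $\tau$-maximizer for $w$ at $(x',z)$, then*

$$D_\theta(Tu,Tw;x,x',z)\le\beta\int_ZD_\theta(u,w;y,y',z')\,Q(z,dz')-(1-\theta)\eta|x-x'|^2+\frac\tau\theta.$$

*Proof.* We omit $z$ from the notation. Define $y_\theta,y'_\theta$ from $y,y'$ as above. By Hypothesis 1, they are feasible at $x_\theta,x'_\theta$ respectively. Hence

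$$Tu(x)-Tu(x_\theta)\le F(x,y)-F(x_\theta,y_\theta)+\beta\big(Pu(y)-Pu(y_\theta)\big),$$

$$Tw(x')-Tw(x'_\theta)\le F(x',y')-F(x'_\theta,y'_\theta)+\beta\big(Pw(y')-Pw(y'_\theta)\big)+\tau.$$

Hypothesis 2, applied to both convex combinations, gives

$$F(x_\theta,y_\theta)+F(x'_\theta,y'_\theta)\ge F(x,y)+F(x',y')+\eta\theta(1-\theta)|x-x'|^2.$$

Add the first two inequalities, use the third, and divide by $\theta$. ∎

**Proof of the main theorem, part (i).**

For $s\ge0$ let $\Phi(s)=\sup_{r>0}\{\min(s,\omega(r))-\eta r^2\}$, so that $b_k=\Phi(\beta b_{k-1})$. The function $\Phi$ is nonnegative, nondecreasing and 1-Lipschitz.

Fix $\theta$ and put $d_k=D_\theta(v,v_k)$. If $u$ and $w$ are $\nu$-concave, with $\nu\ge0$, then

$$D_\theta(u,w;x,x',z)\le(u-w)(x,z)-(u-w)(x',z)-(1-\theta)\nu|x-x'|^2.\tag{8}$$

Taking $\nu=0$ gives $d_0\le b_0$.

Let $k\ge1$ and $r=|x-x'|>0$. Apply (8) to $v,v_k$ with $\nu=\eta$, and Lemma A.2 to $v,v_{k-1}$ with $\tau=0$. Together they give

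$$D_\theta(v,v_k;x,x',z)\le\min(\beta d_{k-1},\omega(r))-(1-\theta)\eta r^2.\tag{9}$$

In particular, $d_k\le b_0$ for all $k$. If the left side of (9) is positive, then $(1-\theta)\eta r^2\le b_0$, so $\theta\eta r^2\le\rho:=\theta b_0/(1-\theta)$. Therefore $d_k\le\Phi(\beta d_{k-1})+\rho$, and induction gives $d_k\le b_k+k\rho$.

Now let $y=g(x,z)$ and $y'=g_n(x,z)$, and suppose $y\ne y'$. Lemma A.2 with $x'=x$ shows that

$$\int_ZD_\theta(v,v_n;y,y',z')\,Q(z,dz')\ge0.$$

Bounding the integrand by (9), we obtain

$$(1-\theta)\eta|y-y'|^2\le\beta d_{n-1}\le\beta(b_{n-1}+n\rho).$$

Letting $\theta\to0$ proves (4). ∎

**Proof of the main theorem, part (ii).**

*Parameters.* Since $\omega(r)\ge r\omega(1)$ for $r\le1$, we have $\Phi(s)>0$ for $s>0$. Thus every $b_j$ is positive. Given $r_0,\dots,r_{n-1}>0$, define

$$\pi_0=b_0,\qquad c_j=\pi_j-\eta r_j^2\quad(0\le j<n),\qquad\pi_j=\min(\beta c_{j-1},\omega(r_j))\quad(1\le j<n).$$

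Take $r_0$ small, and take each subsequent $r_j$ nearly optimal in the definition of $\Phi(\beta c_{j-1})$. Since $\Phi$ is continuous, we can make all the $c_j$ positive and $c_{n-1}$ arbitrarily close to $b_{n-1}$. Finally put

$$r_n=(\beta c_{n-1}/\eta)^{1/2},\qquad\pi_n=\beta c_{n-1}=\eta r_n^2.$$

We claim that $\pi_n\le\omega(r_n)$. Since $n\ge2$, we have $\omega(r_{n-1})\ge\pi_{n-1}=c_{n-1}+\eta r_{n-1}^2$. If $r_n\ge r_{n-1}$, then $\omega(r_n)\ge c_{n-1}\ge\pi_n$. Otherwise,

$$\omega(r_n)\ge(r_n/r_{n-1})\,\omega(r_{n-1})\ge\eta r_nr_{n-1}\ge\pi_n.$$

Thus $\pi_j\le\min(\beta c_{j-1},\omega(r_j))$ for $1\le j\le n$, and $\eta r_j^2\le\pi_j\le b_0$ for $0\le j\le n$.

*The problem.* Let $X=[0,\max_jr_j]$ and $Z=\{-1,0,\dots,n+1\}$. The shock moves from $j$ to $\max(j-1,-1)$ with probability one. Let $\Gamma(x,j)=[0,r_{j-1}]$ for $j\ge1$, and $\Gamma(x,j)=\{0\}$ otherwise. With $q(x)=-\eta x^2/2$ and $h_j(x)=\min(x/r_j,1)$, set

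$$F(x,y,j)=\begin{cases}q(x),&j=-1\text{ or }j=n+1,\\ q(x)+\pi_0h_0(x),&j=0,\\ q(x)-\pi_j\,(y/r_{j-1}-x/r_j)^+,&1\le j\le n.\end{cases}$$

Hypotheses 1 and 2 hold. Take $v_0=0$.

*The value function.* Clearly $v(\cdot,-1)=q$. We show by induction that

$$v(\cdot,j)=q+\pi_jh_j+\text{constant},\qquad0\le j\le n.\tag{10}$$

This is immediate for $j=0$. Suppose it holds for $j-1$. On $[0,r_{j-1}]$, the slope of $\beta v(\cdot,j-1)$ is at least $\beta c_{j-1}/r_{j-1}\ge\pi_j/r_{j-1}$. The slope of $F(x,\cdot,j)$ is at least $-\pi_j/r_{j-1}$. Hence $y=r_{j-1}$ is optimal at $(x,j)$. Since $-(1-x/r_j)^+=h_j(x)-1$, formula (10) follows.

In particular, $v(\cdot,n)$ has derivative $\eta(r_n-y)$ on $(0,r_n)$. So $g(x,n+1)=r_n$, and $v(\cdot,n+1)$ is $q$ plus a constant.

*The iterates.* For $1\le k\le j$, induction on $k$ gives $v_k(\cdot,j)=q$, with $y=0$ optimal at each step. For $k\ge1$ and $k>j$, induction on $j$ gives $v_k(\cdot,j)=v(\cdot,j)$. In particular $v_n(\cdot,n)=q$, so $g_n(x,n+1)=0$.

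*The assumptions of (i).* For $k\ge1$, the function $(v-v_k)(\cdot,j)$ is either constant, or equal to $\pi_jh_j$ plus a constant with $1\le j\le n$. It has modulus $\omega$, because

$$\pi_j\min(r/r_j,1)\le\omega(r_j)\min(r/r_j,1)\le\omega(r).$$

Each $v(\cdot,j)$ is the sum of a nonincreasing function and a nondecreasing function, both with oscillation at most $b_0$. Hence $[v-v_0]\le b_0$.

The problem is therefore admissible, and $\|g-g_n\|\ge r_n$. This number can be made arbitrarily close to $(\beta b_{n-1}/\eta)^{1/2}$. ∎

**Proof of Corollary 3.1.**

Take any positive $b_0\ge[v-v_0]$, and put $\kappa=\eta L^{-2/\alpha}$. Given $r>0$, let $a=\min(\beta b_{k-1},Lr^\alpha)$. Then $a-\eta r^2\le a(1-\kappa a^\gamma)$. If the left side is positive, the inequality $(1-t)^{-\gamma}\ge1+\gamma t$ gives

$$(a-\eta r^2)^{-\gamma}\ge a^{-\gamma}+\gamma\kappa\ge(\beta b_{k-1})^{-\gamma}+\gamma\kappa.$$

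So $b_k^{-\gamma}\ge(\beta b_{k-1})^{-\gamma}+\gamma\kappa$. Iterating,

$$(\beta b_{n-1})^{-\gamma}\ge\gamma\kappa\sum_{j=1}^{n-1}\beta^{-\gamma j}.$$

Substitution in (4) gives the bound.

Now let $\alpha=1$ and $\beta b_0\ge L^2/(2\eta)$. Then $b_1=1/(4\kappa)$. For $k\ge2$, put $a=\beta b_{k-1}\le1/(4\kappa)$ and choose $r=a/L$ in (3). This gives

$$\frac1{b_k}\le\frac1a+\frac\kappa{1-\kappa a}\le\frac1{\beta b_{k-1}}+4\kappa.$$

Hence $(\beta b_{n-1})^{-1}\le4\kappa\sum_{j=1}^{n-1}\beta^{-j}$. The last assertion follows from part (ii) of the main theorem. ∎

**Proof of Proposition 3.2.**

Let $H=K/(1-\beta\lambda^\alpha)$, and suppose that $f$ has modulus $Hr^\alpha$. Take a maximizer $y$ for $f$ at $(x,z)$, and take $y'$ from Hypothesis 3. Then

$$Tf(x,z)-Tf(x',z)\le(K+\beta H\lambda^\alpha)|x-x'|^\alpha=H|x-x'|^\alpha.$$

So every $v_k$, and the limit $v$, has modulus $Hr^\alpha$. Their differences have modulus $2Hr^\alpha$. ∎

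**Proof of Theorem 3.3.**

For $n\ge1$, the function $F(x,\cdot,z)+\beta Pv_n(\cdot,z)$ is $\beta\eta$-concave. Its maximum exceeds its value at any feasible $y$ by at least $(\beta\eta/2)|y-g_n(x,z)|^2$ [9, Lemma A.3]. Taking $y=g(x,z)$,

$$(v_{n+1}-v)(x,z)\ge\beta P(v_n-v)(g(x,z),z)+\frac{\beta\eta}2|g(x,z)-g_n(x,z)|^2.$$

Put $m_n=\beta^{-n}\int(v_n-v)\,d\mu$, so that $|m_n|\le M$. Integrating and using stationarity,

$$\frac\eta2\,\beta^{-n}\int|g-g_n|^2\,d\mu\le m_{n+1}-m_n.$$

Summing over $n$ proves the bound. By monotone convergence, $\sum_n\beta^{-n}|g-g_n|^2$ is finite $\mu$-almost everywhere. ∎

For Theorem 3.4, write $u\succeq w$ if

$$u(x\vee x',z)+w(x\wedge x',z)\ge u(x,z)+w(x',z)\quad\text{for all }x,x',z.$$

**Lemma A.3.** *Assume Hypothesis 4, and let $u\succeq w$ in $C(X\times Z)$. If $y$ is a maximizer for $u$ at $(x,z)$ and $y'$ is a maximizer for $w$ at $(x',z)$, then*

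$$Tu(x\vee x',z)+Tw(x\wedge x',z)-Tu(x,z)-Tw(x',z)\ge\sigma\sum_{i=1}^l\big((x'_i-x_i)(y_i-y'_i)\big)^+.\tag{11}$$

*In particular, $Tu\succeq Tw$. If $x=x'$ and the maximizer for $u$ is unique, then $y\ge y'$.*

*Proof.* Bound the first two terms from below by the feasible choices $y\vee y'$ and $y\wedge y'$. Then use $Pu\succeq Pw$, the supermodularity of $F-\sigma x\cdot y$, and the identity

$$(x\vee x')\cdot(y\vee y')+(x\wedge x')\cdot(y\wedge y')-x\cdot y-x'\cdot y'=\sum_i\big((x'_i-x_i)(y_i-y'_i)\big)^+.$$

This proves (11). If $x=x'$, both sides of (11) vanish, so every inequality used is an equality. Then $y\vee y'$ is a maximizer for $u$, and uniqueness gives $y\vee y'=y$. ∎

**Proof of Theorem 3.4, part (i).**

By Lemma A.3, $v_n\succeq v_n$ for all $n$. Hence the limit $v$ is supermodular. We first bracket $v$ and $v_0$ between two other initial guesses.

Let $e_i$ be the unit vectors and $\mathbf1=\sum_ie_i$. For $f\in\{v,v_0\}$, define

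$$f^\uparrow(x,z)=\sum_i\max_{0\le t\le x_i}f(\mathbf1+(t-1)e_i,z),\qquad f^\downarrow(x,z)=\sum_i\max_{x_i\le t\le1}f(te_i,z).$$

These functions are continuous, and $[f^\uparrow],[f^\downarrow]\le l[f]$.

If $\varphi$ is concave on $[0,1]$ with maximizer $t^*$, then

$$\max_{t\le s}\varphi(t)=\varphi(\min(s,t^*)),\qquad\max_{t\ge s}\varphi(t)=\varphi(\max(s,t^*)).$$

The first function is concave and nondecreasing, with increments at least those of $\varphi$. The second is concave and nonincreasing, with increments at most those of $\varphi$.

By supermodularity, the increments of $f$ in $x_i$ are largest when the other coordinates equal 1, and smallest when they equal 0. It follows that $f^\uparrow$ and $f^\downarrow$ are concave, and that $f^\uparrow$, $-f^\downarrow$, $f^\uparrow-f$ and $f-f^\downarrow$ are nondecreasing in $x$.

Put $u=v^\uparrow+v_0^\uparrow$ and $w=v^\downarrow+v_0^\downarrow$. Then

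$$[u-w]\le2l([v]+[v_0])\le4lM.$$

For $f\in\{v,v_0\}$, both $u-f$ and $f-w$ are nondecreasing. Omitting $z$, we get

$$u(x\vee x')-u(x)\ge f(x\vee x')-f(x)\ge f(x')-f(x\wedge x')\ge w(x')-w(x\wedge x').$$

Thus $u\succeq f$, $f\succeq w$ and $u\succeq w$. These relations are preserved by $T^n$.

Fix $n\ge1$ and $z$. The functions $T^nu$ and $T^nw$ are $\eta$-concave, so their maximizers $\overline g$ and $\underline g$ are unique and continuous. By Lemma A.3,

$$\underline g\le g\le\overline g,\qquad\underline g\le g_n\le\overline g.\tag{12}$$

Let $\Delta=T^{n+1}u-T^{n+1}w$. By Lemma A.1, $[\Delta]\le4lM\beta^{n+1}$. Apply (11) to $T^nu$ and $T^nw$ with $x'=x+he_i$, $h>0$:

$$\Delta(x+he_i,z)-\Delta(x,z)\ge\sigma h\,\big(\overline g(x,z)-\underline g(x+he_i,z)\big)\cdot e_i.$$

Integrate over $x_i\in[0,1-h]$. The left side becomes $\int_{1-h}^1\Delta\,dx_i-\int_0^h\Delta\,dx_i$, which is at most $h[\Delta]$. Dividing by $h$ and letting $h\to0$,

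$$\sigma\int_0^1(\overline g-\underline g)\cdot e_i\,dx_i\le4lM\beta^{n+1}.$$

Integrate over the other coordinates and sum over $i$. With (12), this proves (6).

By (6), the series $\sum_nn^{-2}\beta^{-n}|g-g_n|(\cdot,z)$ is integrable, which gives the almost everywhere statement. Finally, (7) follows from (5), (6) and $\|f\|_{L^p}\le\|f\|_{L^1}^{1/p}\|f\|_{L^\infty}^{1-1/p}$. ∎

**Proof of Theorem 3.4, part (ii).**

Let $X=[0,1]$, and take $Z$, $Q$ and $q$ from part (ii) of the main theorem. Put

$$A=1+\sigma+\frac{\eta}{1-\beta},\qquad r=\left(\frac{\beta^{n+1}}A\right)^{1/2}<1.$$

At the shock $n+1$, let $\Gamma=[0,1]$ and $F=q(x)-(\sigma/2)(y-x)^2$. At all other shocks, let $\Gamma=\{x\}$ and $F=q(x)$, except that $F=q(x)+\min(x/r,1)$ at the shock $0$.

Every function on the diagonal is supermodular, since the diagonal is totally ordered. So Hypotheses 1, 2 and 4 hold, and $\|F\|\le1+\eta+\sigma$. With $v_0=0$,

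$$v_n(y,n)=\frac{1-\beta^n}{1-\beta}\,q(y),\qquad v(y,n)=\frac{q(y)}{1-\beta}+\beta^n\min(y/r,1).$$

The first formula gives $g_n(x,n+1)\le x$. By the second, the derivative of $F(x,\cdot,n+1)+\beta v(\cdot,n)$ on $(0,r)$ exceeds $\beta^{n+1}/r-Ar=0$. Hence $g(x,n+1)\ge r$.

The error is thus at least $r/2$ on $[0,r/2]$. Its $L^p$ norm is at least

$$(r/2)^{1+1/p}\ge\frac\beta{4A}\,\beta^{\frac{p+1}{2p}n}.\qquad∎$$

**Proof of Theorem 4.1.**

Put $d_k=D_{1/2}(v,\tilde v_k)$, $\kappa=\eta/(8\Lambda^2)$ and $r=|x-x'|$. The Lipschitz bounds give

$$D_{1/2}(v,\tilde v_k;x,x',z)\le2\Lambda r.\tag{13}$$

Strong concavity of $v$ at the midpoint of $x$ and $x'$ gives $\eta r^2/8\le\Lambda r/2$. So $r\le4\Lambda/\eta$, and $\kappa d_k\le1$ for all $k\ge0$.

For $k\ge1$, Lemma A.2 and Hypothesis 5 give

$$D_{1/2}(v,\tilde v_k;x,x',z)\le\beta d_{k-1}+4\varepsilon-\frac\eta2r^2.\tag{14}$$

When the left side is positive, use (13) to bound $r$ from below in (14). Taking the supremum,

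$$d_k+\kappa d_k^2\le\beta d_{k-1}+4\varepsilon.$$

Let $\bar d\ge0$ solve $(1-\beta)\bar d+\kappa\bar d^2=4\varepsilon$, and put $s_k=(d_k-\bar d)^+$. Then $s_k+\kappa s_k^2\le\beta s_{k-1}$ and $\kappa s_k\le1$. If $s_{n-1}>0$, all earlier $s_k$ are positive, and for $1\le k<n$,

$$\frac1{\beta s_{k-1}}\le\frac1{s_k}-\frac\kappa{1+\kappa s_k}\le\frac1{s_k}-\frac\kappa2.$$

Since $1/s_0\ge\kappa$, iteration yields

$$\beta s_{n-1}\le\frac2\kappa\,\frac{(1-\beta)\beta^n}{1-\beta^n}.\tag{15}$$

This also holds if $s_{n-1}=0$. The equation for $\bar d$ gives

$$\beta\bar d+4\varepsilon\le4\min\left\{\frac\varepsilon{1-\beta},\ \varepsilon+\Lambda\sqrt{\frac{2\varepsilon}\eta}\right\}.\tag{16}$$

Finally, let $y=g(x,z)$ and $y'=\tilde g_n(x,z)$. Apply Lemma A.2 to $v,\tilde v_n$ with $x'=x$ and $\theta=1/2$, and bound the integrand by (14). We obtain

$$\frac\eta2|y-y'|^2\le\beta d_{n-1}+4\varepsilon+\frac{2\tau}\beta.$$

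The theorem follows from $d_{n-1}\le s_{n-1}+\bar d$, (15) and (16). ∎
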